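# The Exact Preconditioning Effect of Bias-Corrected Adam on Diagonal Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing bounds on the preconditioning effect of Adam concern modified updates whose effective step-sizes are kept stable. We ask how fast the standard, bias-corrected update is when it is allowed to lose stability. For a $d$-dimensional quadratic with a diagonal Hessian of condition number $\kappa$, random initialization and no momentum, we determine the optimally tuned iteration complexity up to absolute constants. When $L=\log(1/\varepsilon)$ exceeds a constant multiple of $\log d$, it is
$$\Theta\Big(\min\Big\{\kappa L,\ \big(d^{12/11}L^{7/11}+d^{6/7}L\big)\log\min(d,L)\Big\}\Big).$$
For runs that remain stable, the complexity is $\Theta(\min(\kappa,d^{3/2})L)$. So on ill-conditioned problems, Adam gains a power of the dimension by passing through instabilities. The proof rests on an exact Lyapunov function and an adiabatic invariant for the discrete iteration. The former also gives the limiting loss for almost every initialization.

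## 1 Introduction

Adam (Kingma and Ba, 2015) rescales each coordinate separately, so a diagonal Hessian is the most favorable test of its preconditioner. Consider
$$f(\mathbf x)=\frac12\sum_{i=1}^d\lambda_i\big(x^{(i)}-x_*^{(i)}\big)^2,\qquad 1\le\lambda_i\le\kappa. \tag{1}$$
Das, Agarwal, Sanghavi and Dhillon (2024) showed that, from a random initialization, a variant of Adam replaces the factor $\kappa$ in the complexity of gradient descent (GD) by $\min(d,\kappa)$. Their variant omits the bias correction and adds to the denominator a decaying term built from the first gradient. Without the first-gradient term, their bound is $\mathcal O(\kappa)$. They also stop the run while every step is still a descent step, because the effective step-sizes eventually become too large.

An unstable coordinate is not lost, however. It grows into a spike, the spike refills its second moment, and the coordinate contracts again. This suggests a question:

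> *"What is the condition number of unmodified Adam, and is it attained before or after the iteration loses stability?"*

We answer it for (1) without momentum. Write $L$ for the logarithm of the inverse accuracy. Our **main results** are as follows.

**1.** Theorem 1 gives matching upper and lower bounds for standard Adam with constant hyper-parameters. The part of the complexity that is free of $\kappa$ is $d^{12/11}$ up to logarithms when the accuracy is polynomially small in $d$. It becomes $d^{6/7}(\log d)L$ as the accuracy tends to zero.

**2.** Theorem 2 shows that the exponent for stable runs is exactly $3/2$. *Thus, when $\kappa$ is large, the fastest tuning must lose stability.*

**3.** Theorem 3 shows that, for all hyper-parameters and almost every initialization, the loss converges to an explicit value.

| Method | Iterations on (1) |
|---|---|
| GD | $\Theta(\kappa L)$ |
| Modified Adam (Das et al., 2024) | $\mathcal O(\min(d,\kappa)L\log L)$ |
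| Standard Adam, stable runs (Theorem 2) | $\Theta(\min(\kappa,d^{3/2})L)$ |
| Standard Adam, all runs (Theorem 1) | $\Theta(\min\{\kappa L,(d^{12/11}L^{7/11}+d^{6/7}L)\log\min(d,L)\})$ |

*Table 1: Complexities without momentum. Those for Adam hold with constant probability.*

**Overview of the proof techniques.** After its first descent, each coordinate is a nonlinear oscillator. A Lyapunov function brings it close to the stability threshold. There, an adiabatic invariant determines how small the coordinate becomes between spikes. The exponents come from balancing the largest initial coordinate, which converges last, against the smallest, which starts to spike first.

## 2 Related Work

The closest work is Das et al. (2024), whose problem and initialization model we adopt. Zhang et al. (2024) analyze block-diagonal quadratics with the preconditioner frozen at the first gradient. Bias correction is known to act as a step-size schedule (Défossez et al., 2022; Laing and Orvieto, 2025).

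Two-cycles of RMSProp and Adam appear in Belotto da Silva and Gazeau (2020) and Bock and Weiß (2022). Ma et al. (2020) observe spikes, and convergence to the scalar two-cycle, numerically. Bai et al. (2025) describe the stages of a spike. Fong and Yang (2026) prove that RMSProp returns repeatedly to the stability threshold on rank-one quadratics. Dimitrieski et al. (2026) prove global convergence below that threshold, and Loh et al. (2026) show that two-cycles exist exactly above it. Cohen et al. (2024) model the time-averaged oscillations, and Itin (2026) studies delayed instability in momentum methods. To our knowledge, these works neither determine the depth of late spike cycles nor derive an iteration complexity from it.

Our energy $H_k$ has the same form as the potential in the self-stabilization model of Damian et al. (2023). Correcting an energy to obtain an adiabatic invariant is the classical method of averaging (Arnold et al., 2006). We prove all the discrete estimates we need.

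## 3 Preliminaries

Let $\mathbf g_k=\nabla f(\mathbf x_k)$. With $\beta_1=0$ and $\beta_2=\beta$, the update of Kingma and Ba is
$$x^{(i)}_{k+1}=x^{(i)}_k-\frac{\alpha g_k^{(i)}}{\sqrt{\widehat v_k^{(i)}}+\delta},\qquad \widehat v_k^{(i)}=\frac{\sum_{l=0}^k\beta^{k-l}(g_l^{(i)})^2}{\sum_{l=0}^k\beta^{k-l}}. \tag{2}$$
We assume $\|\mathbf x_*\|_\infty\le B$, draw $\mathbf x_0$ uniformly from $[-2B,2B]^d$, and work in exact arithmetic. A *tuning* is a triple $(\alpha,\beta,\delta)\in(0,10B]\times(0,1)\times[0,\infty)$ chosen without seeing $\mathbf x_0$.

Let $T_\varepsilon$ be the first $k$ with $\|\mathbf x_k-\mathbf x_*\|_\infty\le\varepsilon$, and put $L=\log(B/\varepsilon)$. Measuring accuracy by $\sqrt{2f}$ or by the gradient norm changes $L$ by $\mathcal O(\log(d\kappa))$.

A run is *stable* if $\alpha\lambda_i/(\sqrt{\widehat v_k^{(i)}}+\delta)\le2$ for all $i$ and all $k<T_\varepsilon$. Put $T^{\rm st}_\varepsilon=T_\varepsilon$ for stable runs and $T^{\rm st}_\varepsilon=\infty$ otherwise.

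### 3.1 Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Finally, $a_+=\max(a,0)$.

### 3.2 Important Definitions

Fix a coordinate. Let $y_k=(x_k^{(i)}-x_*^{(i)})/\alpha$ and $\theta=\delta/(\alpha\lambda_i)$. By symmetry, assume $y_0=r>0$. Define $\mu=1-\beta$ and
$$W_k=\sum_{l=0}^k\beta^{-l},\quad m_k=\beta^kW_k,\quad h_k=\frac1{m_k},\quad \Omega_k=(m_kW_k)^{2/3},$$
$$V_k=\sum_{l=0}^k\beta^{-l}y_l^2,\quad p_k=\sqrt{V_k/W_k},\quad P_k=p_k+\theta.$$
Here $m_k$ is the current memory length and $1/P_k$ is the effective step-size. The update becomes
$$p_k^2=(1-h_k)p_{k-1}^2+h_ky_k^2,\qquad y_{k+1}=(1-1/P_k)\,y_k. \tag{3}$$
Let $\tau=\min\{k:P_k\le3/4\}$. We call $r$ *regular* if $|P_k-1|\ge r^{-5}$ for all $k<\tau$. This excludes a step that lands almost exactly on the minimizer by accident.

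The weights satisfy
$$m_k-m_{k-1}=\beta^k,\quad W_{k-1}=(1-h_k)W_k,\quad h_k=\mu+\frac\beta{W_k},\quad \frac{m_k}{\Omega_k}=\Big(\frac{\beta^k}{W_k}\Big)^{1/3}. \tag{4}$$
Hence $m_k\le\min(k+1,1/\mu)$, $m_k\asymp\min(1/\mu,W_k)$, and $m_k/\Omega_k$ decreases.

Let $I_K$ be the set of integers in $[K-m_K/2,K]$. If $m_K\ge4$, then (4) gives $m_k\ge m_K/2$ and $W_k\ge W_K/4$ on $I_K$. Since also $\sqrt{W_k}-\sqrt{W_{k-1}}\ge h_k\sqrt{W_k}/2$, we obtain
$$\tfrac18m_K\sqrt{W_K}\le\sum_{k<K}\sqrt{W_k}\le2m_K\sqrt{W_K}\qquad(m_K\ge4). \tag{5}$$

## 4 Main Results for Diagonal Quadratics

In the next two theorems, $\kappa\ge12$, $d\ge C_0$ and $L\ge C_0\log d$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 1 (Adam: All Runs).** *Let*
$$K^*=\min\Big\{\kappa L,\ \big(d^{12/11}L^{7/11}+d^{6/7}L\big)\log\min(d,L)\Big\}.$$

*(a) Some tuning, depending only on $(d,\kappa,B,\varepsilon)$, gives $\mathbb P(T_\varepsilon\le CK^*)\ge3/4$ for every function (1).*

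*(b) For the Hessian $\mathrm{diag}(\kappa,\dots,\kappa,1)$ and $\mathbf x_*=\mathbf 0$, every tuning gives $\mathbb P(T_\varepsilon\ge cK^*)\ge3/4$.*

**Theorem 2 (Adam: Stable Runs).** *Both statements of Theorem 1 hold for $T_\varepsilon^{\rm st}$ with $K^*=\min(\kappa,d^{3/2})L$.*

The tunings and upper bounds are in Appendix A, and the lower bounds are in Appendix B.

**Remark 1.** Up to constants, standard Adam beats GD in the worst case precisely when
$$\kappa\gtrsim\big(d^{12/11}L^{-4/11}+d^{6/7}\big)\log\min(d,L).$$
The two terms cross at $L=d^{9/14}$. For $L\gg d^{1/4}$, the dimension-dependent bound is also smaller than the bound $dL\log L$ for the modified algorithm of Das et al.

**Remark 2 (Role of the bias correction).** The dependence on $d$ disappears without the correction. Take $\beta=1$, $\delta=0$ and $\alpha=9B$ in the uncorrected update, which is then AdaGrad: $y_{k+1}=(1-V_k^{-1/2})y_k$ with $r\le1/3$. We have $1-r\le\sqrt{V_1}\le1$. Whenever $V_k\le1$, we have $|y_{k+1}|\le1-\sqrt{V_k}$ and hence $V_{k+1}\le1$. So $|y_2|\le r$, and each later step contracts by at most $r/(1-r)\le1/2$. Thus $\mathcal O(L)$ iterations suffice. By continuity, this holds with probability close to one for $\beta$ close enough to $1$.

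In particular, the $\Omega(d)$ bound in Theorem 5 of Das et al., whose argument sets $\alpha$ to the smallest initial error, does not extend to all step-sizes.

### 4.1 Proof Outline of Theorem 1

Call $\log(1/|y_k|)$ the *depth* of a coordinate. The main step is to show that after time $\tau$, the depth between spikes has order $m_k\Omega_\tau/\Omega_k$. Below, $r_0$ and $C_1$ are sufficiently large absolute constants.

**Proposition 1 (Depth Law).**

*(a) Let $\theta\le1/6$. If $r\ge r_0$ is regular, then for all $k$,*
$$\log(1/|y_k|)\lesssim\log r+m_k\min(1,\Omega_\tau/\Omega_k).$$
*If $r\in[1/10,1/5]$, then $\log(1/|y_k|)\lesssim1$ for all $k$.*

*(b) Let $\theta=0$, let $r\in[r_0,3/\mu]$ be regular, and let $L\ge\log(1/\mu)$. If $m_K\Omega_\tau/\Omega_K\ge C_1$, then*
$$\#\{k\in I_K:k>\tau,\ |y_k|>e^{-L}\}\lesssim L\,\Omega_K/\Omega_\tau.$$

To see where this law comes from, put $\rho=1-2\theta$ and $\Delta_k=|y_k|/P_k$. Define
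$$u_k=2P_k-1,\quad q_k=(1+u_k/\rho)^2-1,\quad \ell_k=2\log(\Delta_k/\rho),\quad A_k=4h_ky_k^2/\rho^2.$$
Then (3) reads
$$q_k-q_{k-1}=A_k-h_k(1+q_{k-1}),\qquad A_k=h_ke^{\ell_k}(1+u_k)^2=h_ke^{\ell_{k-1}}(1-u_{k-1})^2. \tag{6}$$
This is an oscillator around $(u,\ell)=(0,0)$, with energy
$$H_k=h_kU(\ell_k)+\Phi(u_k),\qquad U(\ell)=e^\ell-1-\ell,\qquad \Phi(u)=\frac{4u^2}\rho+\frac{8u^3}{3\rho^2}. \tag{7}$$
Between spikes, the depth reaches order $m_kH_k$. Lemmas 2 and 4 show that $H_k$ becomes small soon after $\tau$. Lemma 3 shows that $H_k\Omega_k$ is then nearly conserved for as long as $m_kH_k$ is large.

The exponents arise as follows. Let $R=B/\alpha$ and $M=1/\mu$, and suppose $R\le M\asymp m_K$. A coordinate starting at $r$ has $W_\tau\asymp r^3$.

- The largest coordinate has $r\asymp R$. It reaches depth $L$ when $W_K\asymp R^3L^2/M^2$.
- The smallest has $r\asymp R/d$. If $r^3\le M$, its depth at that time is about $r^4M^{1/3}W_K^{-2/3}$.

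The second depth exceeds $L$ when $M^5R^6\gtrsim d^{12}L^7$. The constraint $R\le M$ gives the exponent $12/11$, and the constraint $r^3\le M$ gives $6/7$. Part (b) then supplies a time at which all coordinates are small together. Appendix B shows that no other tuning does better.

### 4.2 Limiting Loss of Adam

**Theorem 3 (Limiting Loss).** *For every $\alpha>0$, $\beta\in(0,1)$, $\delta\ge0$ and almost every $\mathbf x_0$,*
$$|x_k^{(i)}-x_*^{(i)}|\to\Big(\frac\alpha2-\frac\delta{\lambda_i}\Big)_+\quad\text{and hence}\quad f(\mathbf x_k)\to\frac12\sum_{i=1}^d\lambda_i\Big(\frac\alpha2-\frac\delta{\lambda_i}\Big)_+^2.$$

The proof is in Appendix D. The two-cycle and its threshold were known, and the theorem adds its global attraction. Our results do not cover momentum or non-diagonal Hessians, where Loh et al. (2026) find more complicated attractors numerically.

# Appendix

**Contents**

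- Appendix A: Tunings and Proofs of the Upper Bounds
- Appendix B: Proofs of the Lower Bounds
- Appendix C: Proof of Proposition 1, followed by Lemmas 1–4
- Appendix D: Proof of Theorem 3

## A Tunings and Proofs of the Upper Bounds

Write $R=B/\alpha$. The initial values $r_i=|x_0^{(i)}-x_*^{(i)}|/\alpha$ lie in $[0,3R]$ and have density at most $1/(2R)$. All our tunings have $\alpha\le B$, so it suffices to reach $|y_k|\le e^{-L}$ in every coordinate simultaneously.

We choose a large constant $a_1$, then $a_2$, then $C_0$. Implied constants do not depend on these, except in the final bounds on $K$. Both choices of $M$ below satisfy $\log(3M)\le L$.

**The bound $\kappa L$.** Take $\alpha=B$, $\delta=B\kappa$ and any $\beta$. Then $1\le P_k\le\kappa+3$. The run is stable and $|y_k|\le3e^{-k/(\kappa+3)}$.

**The bound $d^{3/2}L$.** Take
$$\delta=0,\qquad K=M=\lceil a_2d^{3/2}L\rceil,\qquad\beta=1-1/M,\qquad R=a_1dM^{1/3}\le M.$$
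Then $W_K\asymp m_K\asymp M$. With probability at least $3/4$, every $r_i$ is at least $R/(2d)$, so $r_i^3\ge a_1^3M/8$. Lemma 1(a) then gives $p_k\ge1$ for all $k\le K$. Hence these steps are stable and $K<\tau$. Lemma 1(b) gives $V_\tau\lesssim R^3$, and Lemma 1(c) yields
$$|y_K|\le3R\exp\big(-cM/(a_1d)^{3/2}\big)\le e^{-L}.$$

**The remaining bound in Theorem 1.** Take $\delta=0$ and
$$M=a_2\big(d^{12/11}L^{7/11}+d^{6/7}L\big),\quad\beta=1-\frac1M,\quad R=\min(M,dM^{1/3}),\quad W=\frac{a_1R^3L^2}{M^2}.$$
Let $K$ be the first index with $W_K\ge W$. Since $1\le M/L\le2a_2d^{12/11}$,
$$1\le W/M=a_1\min(L^2,d^3L^2/M^2)\le a_1\min(L^2,d^3).$$
Thus $W_K\asymp W$ and $m_K\asymp M$. Since $W_k\ge M(e^{k/M}-1)$, we also have $K\lesssim M\log\min(d,L)$.

Put $s=R/(16d)$, so that $s\ge r_0$ and $s^3\le M$. With probability at least $3/4$,
$$\text{all }r_i\text{ are regular and at least }s,\qquad\text{and}\qquad\sum_i(s/r_i)^2\le1. \tag{8}$$
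Indeed, $\mathbb P(\min_ir_i<s)\le1/32$, and the sum restricted to $r_i\ge s$ has mean at most $1/32$. By Lemma 1(d), an irregular $r_i\ge s$ occurs with probability $\mathcal O(s^{-2})$. Assume (8).

Fix a coordinate. If $k\in I_K$ and $k\le\tau$, Lemma 1(b,c) gives
$$|y_k|\le3R\exp\big(-cM\sqrt{W/R^3}\big)=3Re^{-c\sqrt{a_1}L}\le e^{-L}.$$
For $k>\tau$ we use Proposition 1(b). By Lemma 1(a) and (4), $W_\tau\gtrsim r_i^3$ and $m_\tau\gtrsim s^3$. Therefore
$$m_K\Omega_\tau/\Omega_K\gtrsim D\,(r_i/s)^2,\qquad D:=s^4M^{1/3}W^{-2/3}.$$
Our parameters give
$$D^3\asymp a_1^{-2}\min\Big(\frac{M^{11}}{d^{12}L^4},\frac{M^7}{d^6L^4}\Big)\ge a_1^{-2}a_2^7L^3.$$
So the proposition applies, and coordinate $i$ exceeds $e^{-L}$ at no more than $CML(s/r_i)^2/D$ times in $I_K$. By (8), the total over all coordinates is at most $CML/D$. For large $a_2$ this is less than $|I_K|\asymp M$. Hence $T_\varepsilon\le K$. ∎

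## B Proofs of the Lower Bounds

Here $R=B/\alpha\ge1/10$, and the $r_i$ are independent and uniform on $[0,2R]$. Accuracy $\varepsilon$ means $|y_k|\le Re^{-L}$ in every coordinate.

If $\delta>\alpha\kappa/6$, the last coordinate has $P_k>\kappa/6\ge2$. So $|y_k|\ge r_de^{-12k/\kappa}$, and $T_\varepsilon\gtrsim\kappa L$ whenever $r_d\ge R/2$. This event has probability $3/4$. We may therefore assume that the first $d-1$ coordinates have $\theta\le1/6$, and we use only these.

If $R\le r_0$, then with probability at least $3/4$ one of them starts in $[1/10,1/5]$. Proposition 1(a) gives $T_\varepsilon=\infty$ in that case.

Now let $R>r_0$ and $s=\max(r_0,20R/d)$. By Lemma 1(d), at least half of $[s,2s]$ is regular. So with probability at least $3/4$, there are a *small* coordinate with regular $r\in[s,2s]$ and a *large* coordinate starting in $[R,2R]$. Work on this event.

Let $K=T_\varepsilon$. We may assume $K\le d^2L$, since otherwise both lower bounds hold. Put $M=m_K$ and $W=W_K$. Lemma 1(a) for the large coordinate gives $K>R/2$. Hence $\log(2R)/L$ is as small as we wish when $C_0$ is large.

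**The small coordinate.** Let $\tau$ refer to this coordinate, and put $t=\min(\tau,K)$. Proposition 1(a) gives $L\lesssim M\Omega_t/\Omega_K$. Since $m_k/\Omega_k$ decreases,
$$L\lesssim m_t\le M\qquad\text{and}\qquad L^3W^2\lesssim M(m_tW_t)^2. \tag{9}$$
By Lemma 1(b), $m_t\le\tau+1\lesssim r^3$. As $L$ is large, (9) forces $s=20R/d$ and $\beta\ge1/2$. In particular $r\le40R/d$, and $W_k\le3W_{k-1}$ for all $k\ge1$.

**The large coordinate.** Let $n=\lfloor R/2\rfloor$, and let $V$ be the value of $V_n$ for this coordinate. It has $|y_k|\ge R/2$ for $k\le n$, so $V\gtrsim R^3\beta^{-R/4}$.

We claim that $V\lesssim WM^2/L^2$. If $V\le4W$, this follows from (9). Otherwise $P_k\ge\sqrt{V/W_k}\ge2$ for $n\le k\le K$, and (5) gives
$$L-\log2\le\log\frac{|y_n|}{|y_K|}\le2\sum_{n\le k<K}\frac1{P_k}\le4M\sqrt{W/V}.$$
This proves the claim.

**Combining the two.** For the small coordinate, $W_t\le3W_{\tau-1}\le12V_\tau$. Lemma 1(b), the bound $r\le40R/d$ and the claim give
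$$W_t\lesssim V_\tau\lesssim d^{-3}R^3\beta^{-R/8}\lesssim d^{-3}\beta^{R/8}\,WM^2/L^2. \tag{10}$$
Substituting in (9),
$$d^6L^7\lesssim M^5\big(m_t\beta^{R/8}\big)^2.$$
We bound $m_t\beta^{R/8}$ in three ways.

- It is at most $M$. Hence $M\gtrsim d^{6/7}L$.
- We have $m_t\lesssim(R/d)^3$ and $M\ge m_{\lfloor R/24\rfloor}\ge(R/24)\beta^{R/24}$. So it is $\lesssim M^3/d^3$, and $M\gtrsim d^{12/11}L^{7/11}$.
- By (10) and $W=M\beta^{-K}$, it is at most $W_t\lesssim M^3\beta^{-K}/(d^3L^2)$. Hence $M\beta^{-2K/11}\gtrsim d^{12/11}L$.

Let $M_*=d^{12/11}L^{7/11}+d^{6/7}L$ and $\Lambda=\min(d,L)$. Both $4/11$ and $12/11-6/7$ exceed $1/5$, so
$$M\gtrsim M_*\qquad\text{and}\qquad M\beta^{-2K/11}\gtrsim M_*\Lambda^{1/5}.$$
If $\beta^{-2K/11}\le\Lambda^{1/10}$, then $K+1\ge M\gtrsim M_*\Lambda^{1/10}$. Otherwise $K\log(1/\beta)\gtrsim\log\Lambda$, while $M\le1/\mu\le2/\log(1/\beta)$. In both cases $K\gtrsim M_*\log\Lambda$, which proves Theorem 1(b).

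**Stable runs.** Suppose also that the small coordinate has $P_k\ge1/2$ for all $k<K$. We show that $W\lesssim V_\tau$. For $K\le\tau$, this is part of (10).

If $K>\tau$, then $m_\tau\gtrsim L$ by (9). As $V_\tau\le W_\tau$, Lemma 1(c) gives $|y_\tau|\le re^{-cL}\le1/4$. Stability keeps $|y_k|\le1/4$ up to time $K$, and $p_{K-1}\ge1/3$. Therefore
$$W_{K-1}/9\le V_{K-1}\le V_\tau+W_{K-1}/16,$$
so again $W\lesssim V_\tau$. Now (10) yields $K+1\ge M\gtrsim d^{3/2}L$. ∎

## C Proof of Proposition 1

We first define the Lyapunov function. Let $\theta<1/2$, $h\in(0,1)$ and $0<s<(1-\theta)/\sqrt h$. Put
$$G_{h,s}(P)=\theta+\sqrt{(1-h)(P-\theta)_+^2+hs^2(1-P)^2}-(1-P).$$
By (3), $G_{h_k,\Delta_{k-1}}(P_{k-1})=P_{k-1}+P_k-1$. We denote this quantity by $\bar u_k$; it equals $(u_{k-1}+u_k)/2$.

Since $\sqrt h\,s<1$, the function $G_{h,s}$ is strictly increasing on $[0,1]$. It is negative at $0$ and positive at $1$. Let $P^\circ$ be its root and put $\omega_h(s)=(1-P^\circ)/P^\circ$. Then $\omega_h$ is increasing and $\omega_h(\rho)=1$. Define
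$$\mathcal E_h(P,s)=-\log\big(4P(1-P)\big)+\int_\rho^s\frac{\omega_h(t)-1}{t}\,dt,\qquad E_k=\mathcal E_{h_{k+1}}(P_k,\Delta_k).$$
Both terms are nonnegative.

Suppose $\theta\le1/6$ and $y_\tau\ne0$. By Lemma 2, $u_k\in(-\rho,1)$ for $k\ge\tau$. So $q_k$ is bounded and $\Phi(u_k)\asymp u_k^2$. Also $(u_k-u_{k-1})^2\le|q_k-q_{k-1}|$. Thus (6) gives, for every $k>\tau$ and every interval $I$ of such times,
$$\sum_{k\in I}A_k\lesssim1+\sum_{k\in I}h_k,\qquad u_{k-1}^2+u_k^2\lesssim\bar u_k^2+A_k+h_k. \tag{11}$$
If moreover $E_\tau\lesssim1$, then Lemma 2 gives $1\pm u_k\gtrsim1$. By (6),
$$\ell_{k-1}-\ell_k=2\log\frac{1+u_k}{1-u_{k-1}}\ \text{ has the sign of }\bar u_k,\qquad|\ell_{k-1}-\ell_k|\asymp|\bar u_k|. \tag{12}$$
Throughout, $\eta$ is the small absolute constant of Lemma 3.

**Proof of part (a).** We claim that if $E_\tau\lesssim1$, then
$$\log(1/|y_k|)\lesssim1+m_k\Omega_\tau/\Omega_k\qquad(k\ge\tau). \tag{13}$$
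Take $h_*\le\eta^3$ as in Lemma 4. If $\mu\ge h_*/2$, then $m_k$ is bounded, and (13) follows from Lemma 2(b). Otherwise $s=\max(\tau,\lceil2/h_*\rceil)$ has $h_s\le h_*$ and $W_s\lesssim W_\tau$. Lemma 4 gives $j\ge s$ with $H_j\le\eta$ and $W_j\lesssim W_\tau$, hence $\Omega_j\lesssim\Omega_\tau$. For $k\le j$, (13) again follows from Lemma 2(b).

Let $k>j$. If $m_lH_l\ge1/\eta$ for all $l\in[j,k)$, Lemma 3(b) gives $H_k\lesssim\Omega_j/\Omega_k$. Otherwise let $l-1$ be the last index in $[j,k)$ where this fails. Lemma 3(a) gives $m_lH_l\le C/\eta$, so $H_l\le C\eta^2\le\eta$. Applying Lemma 3(b) from $l$, and using that $m_k/\Omega_k$ decreases, gives $m_kH_k\le2m_lH_l\lesssim1$. In both cases (13) follows, because $P_k\gtrsim1$ and $-\ell_k\le1+m_kH_k$.

If $r\in[1/10,1/5]$, then $\tau=0$ and $E_0\lesssim1$ by Lemma 2(c). Since $m_k\Omega_0/\Omega_k\le1$, (13) gives the assertion.

Now let $r\ge r_0$ be regular. Lemma 1(d) covers $k\le\tau$. If $m_\tau\ge2$, then $P_\tau\ge P_{\tau-1}/\sqrt2>1/2$. If $m_\tau<2$, then $P_\tau\ge|y_\tau|\ge r^{-C}$. In either case, Lemmas 1(d) and 2(c) give
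$$E_\tau\lesssim1+h_\tau\log r. \tag{14}$$
If $m_\tau\ge\log r$, apply (13). Otherwise $W_\tau\gtrsim r^3$ and (4) imply $\mu\ge h_\tau/2$. Then $m_k\le2m_\tau$ for all $k$, and Lemma 2(b) with (14) gives $\log(1/|y_k|)\lesssim\log r$.

**Proof of part (b).** Here $m_\tau\asymp\min(1/\mu,W_\tau)\gtrsim r$. So $E_\tau\lesssim1$ by (14), and $h_\tau$ is as small as we wish when $r_0$ is large. In particular $P_\tau\ge5/8$, so $H_\tau>\eta$.

Let $j>\tau$ be the first index with $H_j\le\eta$. Lemma 3(a) gives $H_j\ge c\eta$. For $j\le k\le K$, induction with Lemma 3(b) gives $H_k\ge H_j\Omega_j/(2\Omega_k)$. The hypothesis of that lemma persists because this bound implies $m_kH_k\ge c\eta C_1/2\ge1/\eta$. Before time $j$ we have $H_k>\eta$. Therefore
$$H_k\gtrsim\Omega_\tau/\Omega_K\qquad(\tau\le k\le K). \tag{15}$$

Let $I=\{k\in I_K:k>\tau\}$, and let $\mathcal N\subseteq I$ be the set to be counted. By (11), $\sum_I(A_k+h_k)\lesssim1$. Put $\chi_k=(\ell_k+3L)_+$. Since $\ell_k\le\log m_k\le L$, we have $0\le\chi_k\le4L$. Consider the identity
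$$\chi_ku_k-\chi_{k-1}u_{k-1}=(\chi_k-\chi_{k-1})\bar u_k+\tfrac12(\chi_k+\chi_{k-1})(u_k-u_{k-1}).$$
By (12), the first term on the right is never positive. For $k\in\mathcal N$ we have $\ell_k>-2L$ and $\ell_{k-1}>-3L$, so that term is at most $-c\bar u_k^2$. Since $\rho=1$ and $1+u_k\gtrsim1$, (6) gives $|u_k-u_{k-1}|\lesssim A_k+h_k$. Summing over $I$ yields $\sum_{\mathcal N}\bar u_k^2\lesssim L$.

On $\mathcal N$, (7) and (11) give $H_k\lesssim\bar u_k^2+A_k+Lh_k$. Hence $\sum_{\mathcal N}H_k\lesssim L$, and (15) finishes the proof. ∎

**Lemma 1 (First Descent).** *Let $\theta\le1/6$ and $r\ge8$.*

*(a) For $k\le\tau$ we have $|y_k|\le p_k$. For $k\le r/2$ we have $k<\tau$ and $|y_k|\ge r/2$. Consequently $V_k\gtrsim r^3$ for $k\ge\lfloor r/2\rfloor$, and $W_\tau\ge V_\tau\gtrsim r^3$.*

*(b) $V_\tau\lesssim r^3\beta^{-Cr}$ and $\tau\lesssim r^3$.*

*(c) If $k\le\tau$ and $m_k\ge4$, then $|y_k|\le r\exp\big(-m_k\sqrt{W_k/V_\tau}/32\big)$.*

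*(d) For $s\ge8$, the irregular $r\ge s$ have Lebesgue measure $\mathcal O(1/s)$. For regular $r$ and $k\le\tau$, $\log(1/|y_k|)\lesssim m_k+\log r$.*

*Proof.* For $k<\tau$ we have $p_k>1/2$, $P_k\le2p_k$ and $|1-1/P_k|\le1-1/(2P_k)$. Thus
$$y_{k+1}^2\le e^{-1/(2p_k)}y_k^2. \tag{16}$$
So up to time $\tau$, both $|y_k|$ and $p_k$ are non-increasing, $|y_k|\le p_k$, and each step has length at most $1$. This gives (a). Part (c) follows from (16), (5) and $p_l\le\sqrt{V_\tau/W_l}$.

(b) Let $a_0=\min\{r,1/(4\log(1/\beta))\}$. Suppose $k<\tau$ and $a:=p_k>a_0$. Then $1/\mu\le1+1/\log(1/\beta)\lesssim a$. Unless $\tau$ comes first, (16) gives $y^2\le a^2/8$ after $\mathcal O(a)$ steps. Since $h_l\ge\mu$, we get $p\le a/2$ after $\mathcal O(1/\mu)$ further steps. Summing over these halvings, there is $j\le\min(Cr,\tau)$ with $j=\tau$ or $p_j\le a_0$.

For $j\le k\le\tau$, (16) and the choice of $a_0$ give $\beta^{-k}y_k^2\le\beta^{-j}r^2e^{-(k-j)/(4r)}$. Also $V_j\le(j+1)r^2\beta^{-j}$. So $V_k\lesssim r^3\beta^{-j}$ for all $k\le\tau$. Finally, $(k-j)\beta^{-j}\le W_k\le4V_k$ for $j\le k<\tau$, which gives $\tau\lesssim r^3$.

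(d) Let $r'>r$, and suppose $P_0,\dots,P_{k-1}>1$ on the orbit of $r$. Induction in (3) gives
$$y_l(r')/r'\ge y_l(r)/r>0\quad\text{and}\quad p_l(r')/r'\ge p_l(r)/r\qquad(l\le k). \tag{17}$$
For irregular $r$, let $k$ be the first index with $|P_k-1|<r^{-5}$. By monotonicity, all earlier $P_l$ exceed $1$. By (17), two irregular points of $[s,2s]$ with the same $k$ have ratio $1+\mathcal O(s^{-5})$. There are $\mathcal O(s^3)$ possible values of $k$. So the irregular part of $[s,2s]$ has measure $\mathcal O(1/s)$, and we sum over dyadic intervals.

For regular $r$, let $j$ be the first index with $|y_j|\le1/4$. We may assume $j\le k$. Regularity gives $|y_j|\ge r^{-5}/8$. For $j<l<k$ we have $y_l^2\le p_{l-1}^2/4$, so $\log p_{l-1}-\log p_l\ge3h_k/8$. Moreover,
$$\log\frac{|y_j|}{|y_k|}=\sum_{j\le l<k}\psi(\log p_l),\qquad\psi(t)=\log\frac{e^t+\theta}{|e^t+\theta-1|}.$$
On $\{t:e^t+\theta>3/4\}$, the function $\psi$ is positive, has bounded integral, and is monotone on each side of its singularity. By regularity, the terms adjacent to the singularity, of which there are at most two, are $\mathcal O(\log r)$. Comparison with the integral bounds the sum of the rest by $\mathcal O(m_k)$. ∎

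**Lemma 2 (Lyapunov Function).** *Let $\theta<1/2$, and suppose $y_j\ne0$ and $P_j<1$. Then for all $k\ge j$ we have $y_k\ne0$ and $P_k<1$, and the following hold.*

*(a) $E_{k+1}\le E_k-\rho h_{k+1}\bar u_{k+1}^2/6$.*

*(b) $4P_k(1-P_k)\ge e^{-E_k}$ and $E_k\ge\frac{\rho h_{k+1}}6\log\frac\rho{2\Delta_k}$. Hence $\log(1/|y_k|)\lesssim1+m_kE_k$ if $\theta\le1/6$.*

*(c) If $\theta\le1/6$, $P_k\le3/4$ and $|y_k|\le p_k$, then $E_k\le C+\log(1/P_k)+h_k\log(1/|y_k|)$.*

*Proof.* Suppose $y_k\ne0$ and $P_k<1$. Then $y_{k+1}\ne0$. Since $h_{k+1}y_k^2\le p_k^2$,
$$p_{k+1}^2\le p_k^2\big(1+(1-P_k)^2/P_k^2\big)<p_k^2/P_k^2.$$
So $P_{k+1}<\theta+1-\theta/P_k\le1$. Also $\sqrt{h_k}\Delta_k\le p_k/P_k\le1-\theta$, strictly for $k\ge1$, and $h_{k+1}<h_k$. Thus every value of $\omega$ used below is defined.

(a) Write $h=h_{k+1}$, $b=\sqrt{1-h}$, $P=P_k$, $P'=P_{k+1}$ and $Y=|y_{k+1}|$. Then $\Delta_k=Y/(1-P)$ and $\Delta_{k+1}=Y/P'$. The function $\Psi(z)=\mathcal E_h(z,Y/z)$ satisfies
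$$\Psi(1-P)=E_k,\qquad\Psi(P')=\mathcal E_h(P',\Delta_{k+1}),\qquad\Psi'(z)=\frac1{1-z}-\frac{\omega_h(Y/z)}z.$$
Let $w_*=1-P-P'$ and $\zeta=\rho h/2$. For $w$ between $0$ and $w_*$, set
$$z=P'+w,\qquad X=(P+(1+\zeta)w)_+,\qquad S=z+X.$$
Then $S\,G_{h,Y/z}(X/S)=N(S)-z$, where
$$N(t)=\theta t+\sqrt{b^2\big(P+(1+\zeta)w-\theta t\big)_+^2+hY^2}$$
is non-decreasing in $t$. Put $S_0=1+(2+\zeta)w$ and $\nu=\theta(2+\zeta)$. As a function of $w$, $N(S_0)$ equals $P'$ at $w=0$. Its Lipschitz constant is at most
$$\nu+b(1+\zeta-\nu)=1-(1-b)\rho+\zeta\big(b+(1-b)\theta\big)\le1.$$

If $w_*\ge0$, then $S\le S_0$, so $N(S)\le P'+w=z$. Hence $X/S\le P^\circ$, that is, $\omega_h(Y/z)/z\le1/X$. If $w_*\le0$, all these inequalities reverse; in particular $X>0$. Since $\int_0^{w_*}\frac{dw}{1-P'-w}=\int_0^{w_*}\frac{dw}{P+w}$, both cases give
$$\Psi(1-P)-\Psi(P')\ge\int_0^{w_*}\Big(\frac1{P+w}-\frac1{P+(1+\zeta)w}\Big)dw\ge\frac{\zeta w_*^2}3.$$
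The last step uses that the two denominators are at most $1$ and $3/2$.

Since $h_{k+2}<h$, it remains to show that $\mathcal E_h$ is non-decreasing in $h$. At the root of $G_{h,s}$,
$$(1-P^\circ-\theta)^2=(1-h)(P^\circ-\theta)_+^2+hs^2(1-P^\circ)^2. \tag{18}$$
For $s>\rho$ we have $P^\circ<1/2$, so (18) forces $s(1-P^\circ)>(P^\circ-\theta)_+$. Increasing $h$ therefore lowers the root and raises $\omega_h(s)$. For $s<\rho$ the signs reverse. This proves (a).

(b) If $s\le\rho/2$, then $P^\circ\ge1/2$ and $s(1-P^\circ)\le(P^\circ-\theta)/2$. So (18) gives $1-P^\circ\le P^\circ-3\rho h/16$, and $\omega_h(s)\le1-\rho h/6$. The claims follow from the definition of $E_k$ and $|y_k|=P_k\Delta_k$.

(c) By (18), $1-P^\circ\ge\sqrt{1-h}\,P^\circ$, so $\omega_h\ge1-h$. For $s\le1-4\theta/3$ we have $G_{h,s}(1/4)\le0$, so $\omega_h(s)\le3$. The hypotheses give $|y_k|\le\Delta_k\le1-4\theta/3$. Inserting these bounds in $E_k$ proves (c). ∎

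**Lemma 3 (Adiabatic Invariant).** *There are absolute constants $0<2\eta<c_1$ such that the following hold from time $\tau$ on, when $\theta\le1/6$ and $y_\tau\ne0$.*

*(a) $H_k+h_k\asymp H_{k-1}+h_{k-1}$ if either side is at most $c_1$. The implied constants do not depend on $\eta$.*

*(b) If $H_j\le\eta$ and $m_lH_l\ge1/\eta$ for $j\le l<k$, then $\frac12\le\frac{H_k\Omega_k}{H_j\Omega_j}\le2$.*

*Proof.* (a) Note that $e^\ell+|\ell|+|U'(\ell)|\lesssim1+U(\ell)$ and $h_k\le h_{k-1}\le2h_k$. Suppose one side equals $S\le c_1$. The corresponding $u$ is $\mathcal O(\sqrt S)$, and (6) gives $A_k\lesssim S$. Then (6) gives $|u_k-u_{k-1}|\lesssim S$ and $|\ell_k-\ell_{k-1}|\lesssim\sqrt S$. So the other side is $\mathcal O(S)$. Applying this to the smaller side proves (a).

(b) **One step.** Consider a step from $k-1$ to $k$ with $H:=H_{k-1}\le2\eta$ and $h_{k-1}\le\eta H$. Write $u,q,\ell$ for the values at $k-1$, and use primes at $k$. Put $h=h_k$, $A=A_k$, $\bar u=\bar u_k$ and $F=h_{k-1}U(\ell)$, so that $H=F+\Phi(u)$.

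As in (a), $|u|+|u'|\lesssim\sqrt H$ and $A+|u'-u|+h|\ell|\lesssim H$. In particular $u'^2-u^2=\mathcal O(H^{3/2})$. Expanding (6), and using the trapezoid rule with $d\Phi/dq=4u$, gives
$$\begin{aligned}
h(e^{\ell'}-e^\ell)&=A\big(-4\bar u+\mathcal O(H^{3/2})\big),\\
\ell'-\ell&=-4\bar u+\mathcal O(H^{3/2}),\\
\Phi(u')-\Phi(u)&=\big(4\bar u+\mathcal O(H^2)\big)(A-h-hq).
\end{aligned}$$
Also $4\bar uq=2\Phi(u)+\mathcal O(H^{3/2})$ and $h_{k-1}-h=\beta^khh_{k-1}$. Therefore
$$H_k-H_{k-1}=-h\big(2\Phi(u)+\beta^kF\big)+\mathcal O\big((A+h)H^{3/2}\big). \tag{19}$$

**The corrector.** Let $\gamma_k=(2-\beta^k)/3$ and $Z_k=\gamma_kh_k\ell_kq_k$. Then $|Z_k|\lesssim(H_k+h_k)\sqrt{H_k}$. Since $|\gamma_kh_k-\gamma_{k-1}h_{k-1}|\lesssim h^2$,
$$Z_k-Z_{k-1}=\gamma_kh\big[(\ell'-\ell)q'+\ell A-h\ell-h\ell q\big]+\mathcal O(hH^{3/2}).$$
In the bracket,
$$(\ell'-\ell)q'=-2\Phi(u)+\mathcal O(H^{3/2}),\qquad-h\ell=F+\mathcal O(A+h),\qquad h\ell q=\mathcal O(H^{3/2}).$$
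If $\ell\le0$, then $|\ell|A\lesssim h$. If $\ell>0$, then $e^\ell\lesssim H/h$, so $\ell A\lesssim A\sqrt{H/h}$. With $\xi_{k-1}=\sqrt H+\sqrt{h_{k-1}/H}$, we obtain
$$Z_k-Z_{k-1}=\gamma_kh\big(F-2\Phi(u)\big)+\mathcal O\big((A+h)H\xi_{k-1}\big).$$

The choice of $\gamma_k$ makes $2-2\gamma_k=\beta^k+\gamma_k=\frac23(1+\beta^k)$. Subtracting from (19), the increment of $H_k-Z_k$ is
$$-\tfrac23(1+\beta^k)hH+\mathcal O\big((A+h)H\xi_{k-1}\big).$$
By (4), $\log(\Omega_k/\Omega_{k-1})=\frac23(1+\beta^k)h+\mathcal O(h^2)$. Hence $J_k=(H_k-Z_k)\Omega_k$ satisfies
$$|\log(J_k/J_{k-1})|\lesssim(A_k+h_k)\,\xi_{k-1}. \tag{20}$$

**Summation.** We now prove (b) by induction on $k$. The conclusion at earlier indices and (4) give, for $j\le l<k$,
$$H_l\le2\eta(W_j/W_l)^{2/3},\qquad m_lH_l\ge\frac1{4\eta}(W_{k-1}/W_l)^{1/3}.$$
So (20) applies to every step up to $k$, with
$$\xi_l\lesssim\sqrt\eta\,\big[(W_j/W_l)^{1/3}+(W_l/W_{k-1})^{1/6}\big].$$
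Group the indices $l$ by the dyadic range of $W_l$. In each group, $\sum(A_{l+1}+h_{l+1})\lesssim1$ by (4) and (11). Summing two geometric series gives $|\log(J_k/J_j)|\lesssim\sqrt\eta$. At both endpoints $|Z|\lesssim\sqrt\eta\,H$, where we use (a) at $k$. For small $\eta$, this closes the induction. ∎

**Lemma 4 (Reaching Small Energy).** *Let $\theta\le1/6$, $y_\tau\ne0$ and $E_\tau\lesssim1$. There is a constant $h_*>0$ such that, whenever $s\ge\tau$ and $h_s\le h_*$, some $j\ge s$ has $H_j\le\eta$ and $W_j\lesssim W_s$.*

*Proof.* Fix a small $\sigma>0$ and let $h_*\le\sigma^2$. Split the times after $s$ into consecutive blocks $(t,t+3n]$ with $n=\lceil m_t\rceil\ge\sigma^{-2}$. In each block, $h_k\asymp1/n$ and $W_k$ grows by a bounded factor.

By Lemma 2(a), $\sum_{k>\tau}h_k\bar u_k^2\lesssim1$. So one of the first $\lceil\sigma^{-2}\rceil$ blocks has $\sum\bar u_k^2\lesssim\sigma^2n$. On that block, (11) gives
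$$\sum(u_{k-1}^2+u_k^2+A_k)\lesssim\sigma^2n.$$
Choose $i$ in its first third and $j$ in its last third, both with $u^2+A\lesssim\sigma^2$. By (6) and Cauchy–Schwarz,
$$\sum_{i<k\le j}A_k=q_j-q_i+\sum_{i<k\le j}h_k(1+q_{k-1})\ge c-C\sigma.$$
For small $\sigma$, some $k\in(i,j]$ therefore has $A_k\gtrsim1/n$, and so $\ell_k\ge-C$. By (12) and Cauchy–Schwarz, $\ell_j\ge-C\sigma n$. Consequently
$$H_j\le h_je^{\ell_j}+h_j(-\ell_j)_++\Phi(u_j)\lesssim\sigma.$$
We fix $\sigma$ so that this is at most $\eta$. The number of blocks used is then bounded, which gives $W_j\lesssim W_s$. ∎

## D Proof of Theorem 3

It suffices to show that $|y_k|\to(1/2-\theta)_+$ for almost every $r$.

If $\theta\ge1/2$, then $|y_k|$ is non-increasing with some limit $a$, and $p_k\to a$. If $a>0$, the contraction factor tends to $|1-1/(a+\theta)|<1$, a contradiction. So $a=0$.

Let $\theta<1/2$. If $P_k>1$ for all $k$, the same argument gives $P_k\to\theta$, which is impossible. So there is a first $j$ with $P_j\le1$, and $y_j\ne0$. The comparison (17) holds for every $\theta$ and $r$. It shows that, for each $j$, at most one $r$ has $P_j=1$ at this first index. Thus Lemma 2 applies for all but countably many $r$.

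Since $h_k\ge\mu$, Lemma 2 gives $P_{k-1}+P_k\to1$. It also confines $(P_k,\Delta_k)$ to a compact subset of $(0,1)\times(0,\infty)$, as $\Delta_k\le\mu^{-1/2}$. Hence $\Delta_k/\Delta_{k-1}=(1-P_{k-1})/P_k\to1$.

Let $(P,\Delta)$ be a limit point. Then $(1-P,\Delta)$ is also one. Passing to the limit in $G_{h_k,\Delta_{k-1}}(P_{k-1})=\bar u_k$ shows that $G_{\mu,\Delta}$ vanishes at both $P$ and $1-P$. A zero in $(0,1)$ forces $\sqrt\mu\,\Delta<1$, so $G_{\mu,\Delta}$ is strictly increasing. Therefore $P=1/2$, and (18) gives $\Delta=\rho$. It follows that $|y_k|=P_k\Delta_k\to\rho/2=1/2-\theta$. ∎
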